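# Longest Field-of-View and Input Constrained Flights: Chattering Caused by Autopilot Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-speed vehicle homing on a stationary target can delay its arrival by turning to the edge of its field-of-view (FOV), holding that lead angle, and turning in. This paper asks whether the longest flight has this form when the bounded acceleration command passes through an autopilot made of $m$ first-order lags. Consider launch at sufficiently large range, strictly inside the FOV, with the autopilot at rest. Every longest flight then holds the FOV limit for all but a bounded time. If $m$ is even, it reaches this stage through infinitely many separate contacts with the limit, whatever the time constants. If the total lag obeys an explicit bound, it leaves the stage by one saturated turn when $m=1$, and through infinitely many contacts for every $m\ge2$. The last result holds at any range for any longest flight that has such a stage.

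**Keywords:** Impact time, Field-of-view constraints, Autopilot lag, Chattering

## 1. Introduction

A bound $|\sigma|\le\sigma_{\max}<\pi/2$ on the lead angle limits the impact time from range $r_0$ at speed $V_M$ to $r_0/(V_M\cos\sigma_{\max})$. Large impact times are therefore obtained by deviated pursuit, that is, flight at a constant lead angle. Lee, Cho and Kim [2] combined it with proportional navigation for a lag-free vehicle. For the lag-free minimum-effort problem, Lu, Chen and Wang [3] showed that an optimal trajectory has at most one arc on the FOV boundary. Singh, Kumar and Mukherjee [1] gave an input-constrained multi-stage law, which raises the lead angle, holds it, and then homes. They also simulated it with a second-order autopilot. They did not claim optimality, but these two ingredients suggest a question: with the autopilot included, does the longest flight still have finitely many stages?

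Optimal controls with infinitely many switches are classical [4]. They occur at singular arcs in vehicle problems [5, 6]. Robbins [7] and Dikusar and Milyutin [8] found accumulating contacts with third-order state constraints. The closest result is due to Wang et al. [9], who proved chattering for a time-optimal chain of four integrators with a velocity bound, again a third-order constraint. They obtained examples for longer chains by integrating that solution. Karamzin et al. [10] recently studied the contact sets of general integrator chains.

These results make chattering plausible here, since $m$ lags give the FOV constraint order $m+1$. They do not decide the question. The kinematics are nonlinear, and the existence of a boundary arc needs proof. Moreover, the local junction conditions for a bounded control entering linearly [11] allow an ordinary junction with a saturated arc.

The contributions are as follows. Firstly, for distant launches inside the FOV with the autopilot at rest, every longest flight contains an exact deviated pursuit stage (Theorem 1). Secondly, for these launches and even $m$, the entry to that stage chatters for all time constants (Theorem 2). Thirdly, if the time constants satisfy

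$$\sum_i\tau_i\le\frac{2V_M\sigma_{\max}}{5a_{\max}},$$

the exit from such a stage chatters if and only if $m\ge2$ (Theorem 3). The data of [1] satisfy this bound. Within these hypotheses, the results hold for every optimizer, with no genericity assumption, and they cover state constraints of every order at least three.

## 2. Problem Formulation

We use the planar kinematics of [1], with range $r$, lead angle $\sigma$ and lateral acceleration $a_M$. The autopilot is $\prod_{i=1}^m(1+\tau_i\,d/dt)\,a_M=a_M^d$, where $m\ge1$, $\tau_i>0$ and $|a_M^d|\le a_{\max}$. Choose units with $V_M=a_{\max}=1$, and put $k=-a_M$ and $u=-a_M^d$. Then

$$\dot r=-\cos\sigma,\qquad \dot\sigma=g-k,\qquad \tau_i\dot x_i=x_{i+1}-x_i\quad(1\le i\le m),\tag{1}$$

where $g=\sin\sigma/r$, $x_1=k$ and $x_{m+1}=u$. Write

$$\bar\sigma=\sigma_{\max}\in(0,\pi/2),\qquad s=\sin\bar\sigma,\qquad c=\cos\bar\sigma,\qquad \Lambda=\sum_i\tau_i .$$

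**Definition 1.** A *flight* is a solution of (1) on $[0,T)$ with measurable $|u|\le1$, $|x_i(0)|\le1$, $|\sigma|\le\bar\sigma$, and $r\to0$ as $t\to T$. It is *longest* if it maximizes $T$ among flights with the same initial state.

**Definition 2.** A *contact* is a time at which $|\sigma|=\bar\sigma$. A *pursuit stage* is a maximal interval of contacts having positive length. An *excursion* is the open interval between two consecutive contacts. A flight *chatters* on one side of $t^*$ if, in a punctured neighbourhood on that side:

- the contacts form an infinite monotone sequence tending to $t^*$;
- $u=\pm1$ almost everywhere, with infinitely many switches in total and at most $m+1$ inside each excursion.

**Problem 1.** Determine whether longest flights contain a pursuit stage, and whether they enter and leave it with finitely many contacts.

Every flight has $|x_i|\le1$. The function $h=r\sin\sigma$ vanishes at the target, and (1) gives

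$$\frac{dh}{dr}=kr,\qquad\text{hence}\qquad |h|\le \frac{r^2}2,\quad |g|\le\frac12,\quad\sigma(T)=0.\tag{2}$$

The impact time is

$$T=\int_0^{r_0}\sec\sigma\,dr=\frac{r_0-L}{c},\qquad L=\int_0^T(\cos\sigma-c)\,dt.\tag{3}$$

We call $L$ the *loss*. The problem is invariant under $(\sigma,x,u)\mapsto-(\sigma,x,u)$, so any particular stage may be taken to be *positive*, meaning $\sigma=\bar\sigma$.

**Remark 1.** In [1], $a_M^d$ is the output of an input saturation model. Every such output that respects the acceleration bound is an admissible command here.

## 3. Main Results

We first show that a pursuit stage exists, and then study its two ends. We use two standard facts.

**Lemma 1** (Maximum principle [12, 13]). *Consider a smooth autonomous system $\dot\xi=f(\xi,u)$, $|u|\le1$, with a smooth constraint $G(\xi)\le0$ and endpoints on smooth manifolds. Let a trajectory be a strong local maximizer of its duration minus a smooth endpoint cost $\ell$. Then there are $p_0\ge0$, a measure $\mu\ge0$ supported on $\{G=0\}$, and a costate $P$ of bounded variation, not all zero, with the following properties. For $H=p_0+P\cdot f$,*

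$$dP=-H_\xi\,dt+G_\xi\,d\mu,$$

*and almost everywhere $u$ maximizes $H$ and $H=0$. The covector $(P(0^-),-P(T^+))-p_0\,d\ell$ is normal to the endpoint manifolds.*

**Lemma 2** (Rolle's theorem). *If $\phi\in C^1(a,b)\cap C[a,b]$ has $n$ distinct zeros in $[a,b]$, then $\phi-\tau\dot\phi$ has at least $n-1$ zeros in $(a,b)$.*

This follows by differentiating $\exp(-t/\tau)\phi$. Zero counting between contacts is also used in [9].

### 3.1. Existence of a Pursuit Stage

Put $q=m+1$, $z=r_0-r$ and $e=\bar\sigma-\sigma$, and let $e^{(j)}$ denote derivatives in $z$. We have $k=g+e^{(1)}\cos\sigma$ and $x_{i+1}=x_i+\tau_i\cos\sigma\,dx_i/dz$. Thus, at a given range, the state and the jet $(e,\dots,e^{(m)})$ determine each other smoothly, and

$$e^{(q)}=B(e)u+F(1/r,e,\dots,e^{(m)}),\qquad B=\frac1{\tau_1\cdots\tau_m\cos^q\sigma}\ge B_0>0.\tag{4}$$

Here $F$ is smooth and $F(0,e,0,\dots,0)=0$. This has two consequences.

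- **(A)** On all flights, the derivatives of $e$ up to order $q$ are uniformly bounded where $r\ge1$.
- **(B)** A profile with $|\sigma|\le\bar\sigma$, whose derivatives of orders $1,\dots,q$ are small enough, has $|u|\le1$ at all large ranges.

A state with zero jet, or its mirror image, is called a *pursuit state*. The positive ones are $\sigma=\bar\sigma$, $x_i=\bar x_i(r)$, where

$$\bar x_1=s/r,\qquad \bar x_{i+1}=\bar x_i-c\tau_i\bar x_i'.$$

The command that holds $\sigma=\bar\sigma$ is $\bar u=\bar x_{m+1}$. Each $\bar x_i$ is a polynomial in $1/r$ with nonnegative coefficients. In particular $\bar x_i\ge s/r$, and $\bar u$ is positive and strictly decreasing. Near a positive pursuit state, (4) reads

$$e^{(q)}=B\,(u-\bar u)+o(1).\tag{5}$$

**Lemma 3.** *On a longest flight, the times of positive pursuit states form an interval, and $0<u<1$ inside it. Every accumulation point of contacts is a time of a pursuit state. If $m=1$, so is every contact with $t>0$.*

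*Proof.* A positive pursuit state on a flight has $\bar u\le1$, since otherwise (5) forces $e<0$ just after it. Holding $\sigma=\bar\sigma$ between two such states is therefore admissible. By (3), it takes strictly longer than any other connection. Strict monotonicity of $\bar u$ gives $0<u<1$ inside the interval. At an accumulation point of zeros of $e$, Rolle's theorem makes the whole jet vanish. At an interior contact $e=e^{(1)}=0$, which is the whole jet if $m=1$. ∎

In this subsection, $C$ denotes constants independent of $r_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

**Lemma 4.** *There are $C,\rho_0,R$ with the following property. Suppose a flight has $|e^{(j)}(z_0)|\le\rho^{q-j}$ for $0\le j\le m$, where $0<\rho\le\rho_0$, and has $r\ge R$ on $[z_0,z_0+C\rho]$. Then its jet at $z_0$ can be joined to the zero jet on that interval, with $|u|\le1$ and $0\le e\le C\rho^q$. The same holds to the left of $z_0$.*

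*Proof.* Choose $R$ and a neighbourhood of the zero jet so that $|F|\le B_0/2$. Let $E$ solve (4) with $u=1$ and the given jet, up to $z_1=z_0+K\rho$. For fixed $K$ and small $\rho$, it stays in that neighbourhood, so $B_0/2\le E^{(q)}\le C$. By Taylor's formula, a sufficiently large fixed $K$ gives

$$0\le E^{(j)}(z_1)\le C\rho^{q-j}\qquad(0\le j\le m).$$

The difference $\delta=E-e$ has zero initial jet. It satisfies $\delta^{(q)}=\sum_{j\le m}a_j\delta^{(j)}+B(1-u)$ with bounded coefficients $a_j$. The Cauchy kernel of this equation is $(z-\zeta)^m(1+O(z-\zeta))/m!$, which is nonnegative on short intervals. Hence $E\ge e\ge0$.

Let $\Pi$ be the Taylor polynomial of $E$ of degree $m$ at $z_1$. It is nonnegative for $z\ge z_1$. Continue $E$ by $\chi((z-z_1)/(K'\rho))\,\Pi(z)$. By Leibniz's rule, its $q$th derivative is $O(1/K')$, and its $j$th derivative is $O_{K'}(\rho^{q-j})$ for $j\le m$. Take $K'$ large and then $\rho_0$ small, and apply (B). To the left, reverse $z$ and start with $u=(-1)^q$. ∎

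**Theorem 1.** *Fix the time constants, $\bar\sigma$, and $\sigma(0)=\sigma_0\in(-\bar\sigma,\bar\sigma)$, and let $x(0)=0$. For all sufficiently large $r_0$, longest flights exist, and each spends at most a time $C$ outside pursuit stages. There are at most two stages. If $m=1$, the set of contacts has at most two components.*

*Proof.* Let $\Pi$ be the Taylor polynomial of $\sigma$ determined by the initial state. Its coefficients are $\sigma_0,O(1/r_0),\dots,O(1/r_0)$. Start with the profile $\chi(z/l)\Pi+(1-\chi(z/l))\bar\sigma$, hold $\bar\sigma$, and finish with $\bar\sigma\chi(2-r/l)$. By (B), this is a flight when $l$ is fixed and large and $r_0$ is large. Its loss is bounded.

In Cartesian coordinates the constraints are closed, the dynamics are affine in $u$, and $T\le r_0/c$. Filippov's compactness argument therefore gives a longest flight. Since $\sec\bar\sigma-\sec\sigma$ is comparable to $\bar\sigma-|\sigma|$, every longest flight satisfies

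$$\int(\bar\sigma-|\sigma|)\,dz\le C.\tag{6}$$

We claim that there is $J_0>0$ with the following property. If a $z$-interval of length $3$ in $r\ge R$ contributes at most $J_0$ to (6), then its middle third lies in a stage. The proof is an iteration of De Giorgi type. By (A), $\sigma$ has one sign on such an interval when $J_0$ is small. Take it to be positive.

Suppose $\int_a^b e\le J\le J_0$ on a subinterval of length at least $1$. For an integer $n$, put $l=(J/n)^{1/(q+1)}$. Among the first $n$ consecutive intervals of length $l$, one has $\int e\le l^{q+1}$, and likewise among the last $n$. On these two intervals $|e^{(j)}|\le Cl^{q-j}$, by (A), Taylor's formula and equivalence of norms on polynomials. Use Lemma 4 to join both to the zero jet, and hold $e=0$ in between. Optimality gives

$$\int_{a+nl}^{b-nl}e\,dz\le Cl^{q+1}=CJ/n,$$

with $C$ independent of $n$. Fix $n\ge2C$ and iterate with $J=2^{-\nu}J_0$. The total length removed from either end is $\sum_\nu n(2^{-\nu}J_0/n)^{1/(q+1)}$. For small $J_0$, this is less than $1$ and all the joins fit. The claim follows.

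By (6), only boundedly many intervals $[j,j+3]$ with integer $j$ fail the hypothesis of the claim. This bounds the time outside stages. The remaining assertions follow from Lemma 3 and its mirror image. ∎

### 3.2. Multipliers Next to a Pursuit Stage

The maximum principle can be vacuous on an arc with an endpoint on the constraint boundary. We avoid this by freeing that endpoint in one direction.

**Lemma 5.** *On a longest flight, let $[a,b]$ contain no contact, except possibly one endpoint at which it adjoins a positive stage. On $(a,b)$ there are multipliers $p_0\ge0$, $p$, $y$, $\phi_0=ry$, $\phi_1,\dots,\phi_m$, not all zero, such that*

$$\dot p=-gy,\qquad\dot y=gp,\qquad\phi_{i-1}=\phi_i-\tau_i\dot\phi_i,\qquad u\phi_m=|\phi_m|,\tag{7}$$

$$p_0-p\cos\sigma+\phi_0(k-g)+\sum_{i=1}^m\phi_i(x_{i+1}-x_i)=0.\tag{8}$$

*At an endpoint adjoining a stage,*

$$\phi_1=\dots=\phi_m=0,\qquad p=p_0/c,\qquad(p,y)\ne(0,0),\tag{9}$$

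*and $y\ge0$ there if that endpoint is $b$. If $b=T$, then $\phi_1(T)=\dots=\phi_m(T)=0$ and $p(T)=p_0$.*

*Proof.* Denote the costates of $r,\sigma,x_i$ by $p,-\phi_0,\tau_i\phi_i$, and take $G=\sigma-\bar\sigma$. Lemma 1 gives (7) and (8), except that on contacts $dy=gp\,dt-d\mu/r$.

If $b=T$, apply Lemma 1 in Cartesian coordinates. For nearby trajectories, the FOV condition close to the target follows from $|k|\le1$, so the constraint can be switched off there. The costate of the polar angle is constant. It vanishes because the terminal position is the origin and the terminal heading is free. Up to signs, $p$ and $y$ are the polar components of the position costate, so they are bounded. The terminal $x_i$ are free, which gives $\phi_i(T)=0$. Then (2) and (8) give $p(T)=p_0$.

If an endpoint adjoins a stage, extend the interval to an interior time $t^\circ$ of that stage. At $t^\circ$, allow the states $\xi(\eta)$ that have the same range and the jet of the constant lead angle $\bar\sigma-\eta$. The constraint excludes $\eta<0$. For small $\eta\ge0$, a fixed smooth cutoff joins $\xi(\eta)$ to the rest of the stage. This changes the command by $O(\eta)$, so it is admissible by Lemma 3, and it loses a time $\ell(\eta)$ that is smooth in $\eta$. Apply Lemma 1 with endpoint cost $\ell$.

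On the added part $0<u<1$, so $\phi_m=0$. Hence all $\phi_i$ and $y$ vanish there, and (8) gives $p=p_0/c$. Only $y$ can jump, and only downward. This proves the equalities in (9) and the sign of $y$.

Suppose $(p,y)=0$ at the junction. Then $p_0=0$, and the costate vanishes inside the extended interval. Thus $\mu$ is an atom at $t^\circ$. Transversality along $\xi(\eta)$, on which $d\sigma/d\eta=-1$, makes this atom zero. All multipliers then vanish, a contradiction. ∎

Let $\vartheta$ be a primitive of $g$. By (7), there are constants $A\ge0$ and $\alpha$ such that

$$(p,y)=A\big(\cos(\vartheta-\alpha),\ \sin(\vartheta-\alpha)\big).\tag{10}$$

**Lemma 6.** *Let $t^*$ be an end of a positive stage of a longest flight, with $\bar u(r(t^*))<1$. If contacts outside the stage accumulate at $t^*$, the flight chatters on that side.*

*Proof.* By Lemma 3, these contacts have no other accumulation point near $t^*$. They therefore form a monotone sequence. On excursions close to $t^*$, we have $\sigma>0$ and $\int g<\pi$.

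Apply Lemma 5 on any compact subinterval of such an excursion. If $A>0$, then $\phi_0$ has at most one zero, so $\phi_m$ has at most $m+1$ by Lemma 2. If $A=0$, then $\phi_m$ solves $\prod(1-\tau_i\,d/dt)\phi_m=0$. It is not identically zero, since otherwise (8) would make all multipliers vanish, so it has at most $m-1$ zeros. Thus $u=\pm1$ with at most $m+1$ switches in the excursion.

If the total number of switches were finite, $u$ would be a constant $\pm1$ next to $t^*$. Then (5) would exclude contacts there. ∎

### 3.3. Entry to the Pursuit Stage

**Theorem 2.** *In the setting of Theorem 1, let $m$ be even. For all sufficiently large $r_0$, every longest flight chatters before the beginning $t_0$ of its first pursuit stage.*

*Proof.* Take the stage to be positive. Theorem 1 gives $r(t_0)\ge r_0-C$.

Let $\sigma^-$ be the solution continued backward from the pursuit state at $t_0$ with $u=-1$, and put $\lambda=t_0-t$. As $r_0\to\infty$, it converges with all derivatives on bounded intervals to

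$$\sigma^\infty(\lambda)=\bar\sigma-\int_0^\lambda W,\qquad \prod_i\Big(\tau_i\frac d{d\lambda}-1\Big)W=1.$$

Here $W$ is the limit of $-k$ and has zero initial data, and we have used that $m$ is even. The derivative of $W$ is a convolution of positive exponentials, so $W$ is positive and strictly increasing.

Thus $\sigma^\infty$ decreases and crosses $-\bar\sigma$ transversally. It passes each positive value more slowly than the opposite value. Hence $\int_0^\lambda\sin\sigma^\infty>0$ on some interval $(0,\bar\lambda]$ that extends past the crossing. For large $r_0$, it follows that

$$\dot\sigma^->0\ \text{ and }\ 0<\Theta:=\int_t^{t_0}g<\pi\quad(0<\lambda\le\bar\lambda),\qquad\sigma^-(\bar\lambda)<-\bar\sigma,\tag{11}$$

along this solution. Near $\lambda=0$, the first inequality uses convergence of the $q$th derivative, since the lower derivatives vanish at $0$. The second uses the convergence of $r(t_0)\Theta$ to $\int_0^\lambda\sin\sigma^\infty$ in $C^1$.

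Suppose that contacts do not accumulate at $t_0$ from the left. Let $t_a$ be the preceding contact, or $0$ if there is none. Apply Lemma 5 on $[a,t_0]$ for any $a\in(t_a,t_0)$. By (9),

$$\phi_i(t)=\frac1{\tau_i}\int_t^{t_0}\exp\Big(\frac{t-t'}{\tau_i}\Big)\phi_{i-1}(t')\,dt'.\tag{12}$$

Just before $t_0$, (10) shows that $y$ has a strict constant sign, and (12) shows that $u$ equals this sign. Since $q$ is odd, (5) and $e\ge0$ force the sign to be negative. But $y(t_0^-)\ge0$, so $y(t_0^-)=0$ and $y=-A\sin\Theta$.

As long as the flight agrees with $\sigma^-$, (11) and (12) give $\phi_m<0$, so no switch can occur. Since $a$ is arbitrary, the flight agrees with $\sigma^-$ on $[t_a,t_0]$, and the FOV bound gives $t_0-t_a<\bar\lambda$.

Now $\dot\sigma(t_a)>0$, so $t_a$ is not an interior contact. Hence $t_a=0$, where $\sigma=\sigma_0$ and $k=0$. However, $W>0$ at the point where $\sigma^\infty=\sigma_0$. This is a contradiction for large $r_0$, and Lemma 6 completes the proof. ∎

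### 3.4. Exit from the Pursuit Stage

The exit need not occur at large range, so we now use explicit estimates. Throughout this subsection, assume

$$\Lambda\le\tfrac25\bar\sigma.\tag{H}$$

The recursion for $\bar x_i$ gives $\bar x_{i+1}=s\sum_j j!\,E_j\,c^jr^{-j-1}$, where $E_j$ is the $j$th elementary symmetric function of $\tau_1,\dots,\tau_i$. We have $j!E_j\le\Lambda^j$ and $c\Lambda\le2s/5$. Therefore, for $r\ge2s$ and $i\le m+1$,

$$\bar x_i\le\frac s{r-c\Lambda}\le\frac58,\qquad|\bar x_i'|\le\frac s{(r-c\Lambda)^2}\le\frac{25}{64s}.\tag{13}$$

By (2), every contact has $r\ge2s$.

#### 3.4.1. Departures with at Most One Switch

**Lemma 7.** *Let a solution start from a positive pursuit state at time $0$, with $u=1$ on $(0,t_2)$ and $u=-1$ on $(t_2,t')$, where $0<t_2\le t'$. Suppose that $0<\sigma<\bar\sigma$ and $g\le1/2$ on $(0,t')$. Then:*

*(a) $\int_0^{t'}g\le2\bar\sigma<\pi$.*

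*(b) If $t_2=t'$ or $\dot\sigma(t')=0$, then $\sigma(t')\ne\bar\sigma$.*

*Proof.* The step response $\Gamma$ of the autopilot is a distribution function with mean $\Lambda$. Hence $\int_0^\infty(1-\Gamma)=\Lambda$, and $\Gamma(t)\ge1/2$ for $t\ge2\Lambda$. Since $0<x_i(0)<1$,

$$k(t)\ge\Gamma(t)\quad(t\le t_2),\qquad k(t)\le1-2\Gamma(t-t_2)\quad(t\ge t_2).$$

(a) Let $\vartheta_1,\vartheta_2$ be the integrals of $g$ over the two intervals. Integrating $\dot\sigma=g-k$ and using $g\le1/2$ gives

$$\bar\sigma\ge t_2-\Lambda-\vartheta_1\ge\vartheta_1-\Lambda,\qquad
\bar\sigma\ge\vartheta_2+(t'-t_2)-2\Lambda\ge3\vartheta_2-2\Lambda.$$

Thus $\vartheta_1+\vartheta_2\le\frac43\bar\sigma+\frac53\Lambda\le2\bar\sigma$.

(b) Suppose $\sigma(t')=\bar\sigma$. Then $r\ge2s$ throughout. Put $d_i=x_i-\bar x_i(r)$ and $e^*=\max e>0$. From (1),

$$\tau_i\dot d_i=d_{i+1}-d_i-\tau_i|\bar x_i'|(\cos\sigma-c),\qquad
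\dot e=d_1+\frac{s-\sin\sigma}r.$$

Write $d_1=v-w$, where $v$ is the response of the autopilot to $u-\bar u(r)$ from zero data. Each lag has a positive kernel of mass one, and $0\le\cos\sigma-c\le se$. By (13), therefore,

$$0\le w\le\tfrac{25}{64}\Lambda e^*.$$

We claim that $v\ge0$ on $[0,t']$ and $t'-t_2<2\Lambda$. This is clear if $t_2=t'$. Otherwise $e(t')=\dot e(t')=0$, so $v(t')=w(t')\ge0$. The input $u-\bar u$ is first positive and then negative. By an integrating factor, each lag started from zero turns such an input into an output that is first positive and, once negative, stays negative. Hence $v\ge0$ on $[0,t']$. Also $0\le v(t')<1-2\Gamma(t'-t_2)$, which proves the claim.

On $[2\Lambda,t_2]$ we have $k\ge1/2\ge g$, so $e$ does not decrease there. Thus $e$ decreases on a set of measure at most $4\Lambda$, at a rate at most $w$. Its total decrease is at most

$$\tfrac{25}{16}\Lambda^2e^*\le\tfrac14\bar\sigma^2e^*<e^*.$$

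It therefore cannot return to zero. ∎

#### 3.4.2. Excluding a Swing Across the Field-of-View

Put $I(\beta)=\int_0^\beta(\cos\sigma-c)\,d\sigma$ and $I=I(\bar\sigma)$. Concavity of the cosine gives $I\ge(1-c)\bar\sigma/2$.

**Lemma 8.** *From the positive pursuit state at some range $r_b<3.3s$, the command $u\equiv1$ produces a flight with loss at most $3.2\,I$.*

*Proof.* Start at a range $\rho\in[2s,3.3s]$ and apply $u=1$ while $0<h<r^2/2$. By (5) and Lemma 7(b), $\sigma$ stays below $\bar\sigma$. The solution ends in one of three ways: on $h=0$ with $r>0$, on $h=r^2/2$ with $r>0$, or at the target. Since $0<k<1$, the first two crossings are transversal by (2). They define disjoint relatively open sets of $\rho$, and $\rho=2s$ belongs to the second.

In the second and third cases, $\sin\sigma-r/2$ goes from $s-\rho/2$ to $0$. Its derivative is $\cos\sigma\,(g-k+\frac12)\le1-k$. Hence

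$$\rho\le2s+2\Lambda\le(2+0.4\pi)s<3.3s.$$

So $\rho=3.3s$ belongs to the first set. By connectedness, some $\rho=r_b$ gives a flight.

On this flight $x_i(0)\ge s/r_b>1/4$. Since $1-k=\sum\tau_i\dot x_i$, we have $\int(1-k)\le3\Lambda/4$. Integrating

$$\frac d{dt}I(\sigma)\le(\cos\sigma-c)\big((1-k)-\tfrac12\big)$$

gives $L\le2I+\frac32(1-c)\Lambda\le3.2\,I$. ∎

**Lemma 9.** *Suppose a longest flight passes through a pursuit state and later has $\sigma(t_*)=0$. Then there is no contact after $t_*$, and $\int_{t_*}^T|g|\,dt<\bar\sigma$.*

*Proof.* Let the pursuit state be positive and at range $r_1$. We may assume $r_*=r(t_*)>0$. By (2), after $t_*$ we have $|\sigma|\le\hat\sigma(r)$, where

$$r\sin\hat\sigma=\min\{(r_*^2-r^2)/2,\ sr,\ r^2/2\}.$$

The profile $\hat\sigma$ describes a lag-free path. Its lead angle first rises at rate $1+g\le3/2$, possibly stays at $\bar\sigma$, and then falls at rate $g=1/2$. Its peak $\sigma_p$ satisfies $\sin\sigma_p=\min\{s,r_*/\sqrt8\}$. Its loss is at least $(\frac23+2)I(\sigma_p)$, and by (3) the actual loss after $t_*$ is no smaller. The loss between the pursuit state and $t_*$ is at least $I$, because $\dot\sigma\ge-1$ while $\sigma\ge0$.

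Suppose $\sigma_p\ge\frac34\bar\sigma$. We have

$$I=\int_0^{\bar\sigma}\sigma\sin\sigma\,d\sigma\ge \frac{s\bar\sigma^2}3,\qquad I-I(\tfrac34\bar\sigma)\le \frac{s\bar\sigma^2}{32},$$

so $I(\sigma_p)\ge\frac{29}{32}I$. The loss from the pursuit state is then at least $\frac{41}{12}I>3.2\,I$.

On the other hand, $\sin\sigma_p\ge\frac34s$ gives $r_*^2\ge4.5s^2$. By (2), $sr_1\le(r_1^2-r_*^2)/2$, so $r_1\ge(1+\sqrt{5.5})s>3.3s$. The flight could therefore hold $\bar\sigma$ down to $r_b$ and use Lemma 8. This contradicts optimality.

Hence $\sigma_p<\frac34\bar\sigma$, and no later contact occurs. On the rising part of $\hat\sigma$ we have $g\le(1+g)/3$. Therefore

$$\int_{t_*}^T|g|\,dt\le\int_0^{r_*}\frac{\tan\hat\sigma}r\,dr\le\frac{\sigma_p}3+\sigma_p<\bar\sigma.\qquad∎$$

#### 3.4.3. Dependence on the Autopilot Order

**Theorem 3.** *Assume (H). Let a longest flight, from any initial state, have a pursuit stage ending at $t_1$. Then it has no other pursuit stage, and:*

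*(i) If $m=1$, the stage contains every contact with $t>0$, and $u\equiv\operatorname{sign}\sigma(t_1)$ on $(t_1,T)$.*

*(ii) If $m\ge2$, the flight chatters after $t_1$.*

*Proof.* Lemma 3 excludes a second stage of the same sign, and Lemma 9 excludes one of the opposite sign. For $m=1$, the same lemmas exclude all other contacts with $t>0$.

Take the stage to be positive and set $\vartheta(t_1)=0$. Suppose that later contacts do not accumulate at $t_1$. We show that then $m=1$ and $u\equiv1$. By Lemma 6 and (13), this proves both statements.

Let $t'\le T$ be the first time after $t_1$ at which $\sigma=\bar\sigma$, $\sigma=0$ or $\vartheta=\pi$. Apply Lemma 5 on $[t_1,b]$ for any $b<t'$. By (9) and (10), $\phi_0$ has at most one zero in $(t_1,b)$. Each of $\phi_1,\dots,\phi_m$ vanishes at $t_1$, so Lemma 2 shows successively that each has at most one further zero. Thus $u=\pm1$ with at most one switch on $(t_1,t')$. By (5), it begins with $+1$.

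Lemma 7(a) excludes $\vartheta(t')=\pi$. Since $\dot\sigma=0$ at an interior contact, Lemma 7(b) excludes $\sigma(t')=\bar\sigma$. Therefore $\sigma(t')=0$, and by Lemma 9 there are no contacts after $t_1$.

Now apply Lemma 5 on $[t_1,T]$. We have $A>0$ and $A\ge p_0/c$, while $p(T)=p_0$. Hence

$$|\cos(\vartheta(T)-\alpha)|\le c,$$

so $\vartheta(T)-\alpha$ is at distance at least $\bar\sigma$ from $\pi\mathbb Z$. By Lemma 9 and (10), $y$ has no zero on $[t',T]$. It follows that $\phi_0$ has at most one zero in $(t_1,T)$.

Each of $\phi_1,\dots,\phi_m$ vanishes at both $t_1$ and $T$. If $\phi_m$ has $n\ge0$ interior zeros, then $m$ applications of Lemma 2 give $\phi_0$ at least $n+m$ interior zeros. Thus $n+m\le1$. This means that $m=1$ and that $u$ never switches. ∎

**Corollary 1.** *Assume (H), $|\sigma_0|<\bar\sigma$, $x(0)=0$ and $r_0$ sufficiently large. If $m=1$, every longest flight consists of an approach without contacts, one pursuit stage and one saturated turn. If $m\ge2$, every longest flight has infinitely many excursions, and no piecewise continuous command attains the maximum impact time.*

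*Proof.* Combine Theorems 1 and 3. ∎

## 4. Case Study

The parameters in [1] are $V_M=250$ m/s, $a_{\max}=196.2$ m/s² and $\sigma_{\max}=80^\circ$, with time constants $0.56$ s and $0.1$ s. Then

$$\Lambda=\frac{196.2\times0.66}{250}\approx0.518<0.558<\tfrac25\bar\sigma,$$

so (H) holds. By Theorem 3, at any launch range, a flight that holds $|\sigma|=80^\circ$ over an interval and afterwards has only finitely many contacts can be strictly lengthened. For sufficiently distant launches as in Theorem 1, the longest flights chatter at both ends of their only pursuit stage. If the $0.1$ s lag is deleted, they have exactly three stages. Restoring that lag with any time constant in $(0,0.1]$ s brings the chattering back at sufficiently large range.

## 5. Conclusions

For distant launches inside the FOV with the autopilot at rest, deviated pursuit at the FOV limit is part of every longest flight. Under the lag bound (H), the rest of the three-stage structure holds exactly when the autopilot has first order. For even order it fails without any bound on the lag.

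Odd orders $m\ge3$ that violate (H) are not settled here. The range thresholds in Theorems 1 and 2 have not been computed. The time gained by chattering has not been estimated either, and it may be small.
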